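\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\len}{len}

\title{Average Attention Transformers and Mass Production}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ehrmuth and Strieker simulate arithmetic circuits with average hard attention, spending one input vector on every edge.
We ask how many vectors are needed when one circuit is evaluated on many inputs.
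We show that one vector per gate and input is enough.
For any depth bound and any $\varepsilon>0$, a single transformer achieves this for all circuits with $g$ gates and all batches of at least $2^{g^\varepsilon}$ inputs.
For one input, the worst case is $\Theta(g^2/\log g)$.
For polynomial maps of bounded degree, we determine the amortized number of vectors up to a constant factor: only inputs, outputs and nonscalar multiplications count.
As an application, an unmasked transformer of fixed size computes the exact prefix sums of $n$ numbers without padding, although constant-depth circuits need superlinearly many edges for this.
\end{abstract}

\section{Introduction}

Circuits are a standard yardstick for the expressivity of transformers \citep{vaswani}.
\citet{hao} placed the languages of unique hard attention encoders in $\mathbf{AC}^0$.
\citet{merrill} showed that average hard attention reaches all of uniform $\mathbf{TC}^0$ if the input is padded to polynomial length.
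\citet{es} moved from languages to functions on numbers.
They use arithmetic circuits as activation functions and construct, for every $K$, one average attention transformer that evaluates all circuits of depth $K$ with unbounded addition, binary multiplication and $\sign$ gates.
Its input contains one vector for every edge, so a circuit with $g$ gates may take up $\Theta(g^2)$ vectors.
\citet{domunco} describe a circuit simulation with one token per gate, but their embedding dimension grows linearly with $g$.

We want to know whether a transformer of fixed dimension has to pay for the edges.
For one evaluation it essentially does, because the input must describe the circuit.
This reason disappears when the same circuit is evaluated on a batch of unrelated inputs.
There is still one number to be sent along every edge for every input, however, and the edge encoding needs a vector for each of them.
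We show that these vectors can be saved.

\paragraph{Main Results}
For all $K$ and $\varepsilon>0$, one transformer evaluates every circuit of depth $K$ with $g$ gates on $N\ge 2^{g^\varepsilon}$ inputs using $gN$ vectors (Theorem~\ref{thm:main}).
For a single input, $\Theta(g^2/\log g)$ vectors are necessary and sufficient in the worst case (Theorems~\ref{thm:single-lower} and~\ref{thm:single-upper}).
For polynomial maps of bounded degree, the addition gates can be saved as well, and we get a matching lower bound for every individual map.
Up to a constant factor, the amortized number of vectors is the number of inputs and outputs plus the amortized number of nonscalar multiplications (Theorem~\ref{thm:amortized}).

The construction also helps with a single input if that input can be cut into a batch.
We use it to compute the prefix sums of $n$ real numbers with $n$ vectors and no mask (Theorem~\ref{thm:prefix}).
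\citet{barcelo} and \citet{strobl} work with masked attention when they count over prefixes.

Savings of this kind are known as mass production.
\citet{uhlig} showed that many copies of any Boolean function on $n$ bits can be computed with about $2^n/n$ gates in total.
The closest algebraic result is fast rectangular matrix multiplication, which applies a $g\times g$ matrix to polynomially many vectors with $O(g^{1+\varepsilon})$ operations per vector \citep{lotti}.
This works for much smaller batches than ours, but leaves the factor $g^{\varepsilon}$.
No improvement of such circuits could give our bound through the edge encoding, since at constant depth a linear number of edges is impossible (Section~\ref{sec:prefix}).
We instead use attention patterns that come from incidences between points and hyperplanes.
That such patterns can recognize neighbours in a grid of unbounded dimension goes back to the unit-distance drawing of the hypercube by \citet{eht}.
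\citet{goos} developed this idea for communication complexity under the name support-rank.
Our contribution is to combine these patterns with the product rule for derivatives, so that they apply an arbitrary matrix to a whole batch.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes the models and our measure of length.
Section~\ref{sec:lower} contains two short lower bounds.
Section~\ref{sec:upper} builds the simulation in three steps and then applies it to circuits, polynomial maps and prefix sums.
Proofs that are not part of the constructions can be found in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $R$ is a ring with $\Q\subseteq R\subseteq\Real$.
We write $[n]=\{1,\dots,n\}$ and take logarithms to base $2$.
The symbol $\odot$ denotes the entrywise product, $\otimes$ the Kronecker product and $I_N$ the $N\times N$ identity matrix.
For $f\colon R^a\to R^{a'}$, the map $f^N\colon R^{aN}\to R^{a'N}$ applies $f$ to each of $N$ consecutive blocks of its input.
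If $f$ is given by a matrix $M$, then $f^N$ is given by $I_N\otimes M$.

\subsection{Arithmetic Circuits}

\begin{definition}
A \emph{circuit} $C$ is a finite directed acyclic graph whose nodes are input gates, constant gates with values in $R$, addition gates of any fan-in, multiplication gates of fan-in $2$, and $\sign$ and output gates of fan-in $1$.
Here $\sign$ takes the values $-1$, $0$ and $1$.
The \emph{depth} of $C$ is the length of its longest path, and $f_C$ is the function it computes.
\end{definition}

For polynomial maps we also use Ostrowski's classical measure, in which linear operations are free; see \citet{bcs}.

\begin{definition}
Let $f$ be a polynomial map over $R$ in the variables $x_1,\dots,x_a$.
Its \emph{nonscalar complexity} $\mu(f)$ is the least $L$ for which there are products $u_1v_1,\dots,u_Lv_L$ such that
\begin{itemize}
\item $u_k$ and $v_k$ are $R$-linear combinations of $1$, the variables and the products before $u_kv_k$, and
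\item each component of $f$ is an $R$-linear combination of $1$, the variables and the products.
\end{itemize}
The \emph{amortized nonscalar complexity} is $\overline\mu(f)=\lim_{N\to\infty}\mu(f^N)/N$.
\end{definition}
The limit exists because $\mu(f^N)$ is subadditive in $N$.

\subsection{Transformers}

We use the average dot-product attention transformers of \citet{es}, with activation functions that do not contain $\sign$ gates.

\begin{definition}
A \emph{transformer} of dimension $d$ is a finite sequence of layers.
A layer consists of bilinear forms $s_1,\dots,s_H$ on $R^d$, called \emph{heads}, and a polynomial map $f^{\mathrm{act}}\colon(R^d)^{H+1}\to R^d$ with coefficients in $R$.
On a sequence $Y_1,\dots,Y_n\in R^d$, head $h$ returns at position $i$ the average $Y_i^h$ of the $Y_j$ over all $j\in[n]$ that maximize the score $s_h(Y_i,Y_j)$.
The layer replaces $Y_i$ with $f^{\mathrm{act}}(Y_i,Y_i^1,\dots,Y_i^H)$.
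\end{definition}

There is no mask, and nothing in a transformer depends on $n$.
In the encoding of Ehrmuth and Strieker, each vector has one component for a value, while the others describe the circuit.
We keep this format and leave the description open.

\begin{definition}
A transformer $T$ of dimension $d$ \emph{computes $f\colon R^a\to R^{a'}$ with $n$ vectors} if $n\ge\max(a,a')$ and there are \emph{labels} $\lambda_1,\dots,\lambda_n\in R^{d-1}$ with the following property.
For every $x\in R^a$, extended by $x_i=0$ for $i>a$, the first components of the first $a'$ output vectors of $T$ on
\[(x_1,\lambda_1),\dots,(x_n,\lambda_n)\]
form $f(x)$.
We write $\len_T(f)$ for the least such $n$, or $\infty$ if there is none.
\end{definition}

The labels do not depend on $x$.
They can be read as an encoding of a circuit for $f$ or, if there is one function for each length, as a positional embedding.

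\subsection{Incidence Matrices}

The following matrices will serve as attention patterns.
In the terminology of \citet{goos}, their complements have bounded support-rank.

\begin{definition}
A matrix $A$ with entries in $\{0,1\}$ is an \emph{$s$-incidence matrix} if there are vectors $p_u\in\Z^s$ for its rows and $q_v\in\Z^s$ for its columns such that
\[A_{uv}=1\iff p_u\cdot q_v=0.\]
It is an \emph{equality matrix} if there are integers $\pi_u,\rho_v$ such that $A_{uv}=1\iff\pi_u=\rho_v$.
\end{definition}

A $0/1$ matrix with at most one $1$ in each row, or at most one $1$ in each column, is an equality matrix.
So equality matrices can copy, reorder and discard entries, insert zeros and sum up disjoint groups of entries.

\begin{lemma}\label{lem:closure}
Equality matrices are $2$-incidence matrices.
Adding zero rows and columns to an $s$-incidence matrix gives an $(s+2)$-incidence matrix.
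The Kronecker product of an $s$-incidence matrix and an $s'$-incidence matrix is an $(s+s')$-incidence matrix.
\end{lemma}
\begin{proof}
For the first claim, take $(\pi_u,1)$ and $(1,-\rho_v)$.
For the second, take $(p_u,1,0)$ and $(q_v,0,1)$ for the old rows and columns and $(0,\dots,0,1,1)$ for the new ones.
For the third, let $\theta=1+\max_{u,v}|p_u\cdot q_v|$.
Then $p_u\cdot q_v+\theta\,p'_{u'}\cdot q'_{v'}$ vanishes exactly if both dot products do.
\end{proof}

\section{Bounding the Length from Below}
\label{sec:lower}

Both bounds in this section use standard arguments.
On a suitable open set of inputs, every head attends to fixed positions.
There attention is a linear operation, and only the activation functions multiply.
They do so a constant number of times per position.

\begin{theorem}\label{thm:mult-lower}
For every transformer $T$ there is a constant $\kappa_T>0$ such that $\mu(f)\le\kappa_T\len_T(f)$ for all polynomial maps $f$.
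\end{theorem}

\subsection{Evaluating a Single Input}

Theorem~\ref{thm:mult-lower} says nothing about linear maps.
For those we can count.
Although labels may be arbitrary real numbers, a bound on sign patterns shows that a fixed transformer computes only $n^{O(n)}$ different $0/1$ matrices with $n$ vectors.

\begin{theorem}\label{thm:single-lower}
For every transformer $T$ there is an $\varepsilon>0$ such that for each $b\ge2$, some circuit $C$ of depth $2$ with $3b$ gates has $\len_T(f_C)\ge\varepsilon b^2/\log b$.
\end{theorem}

So for one input, no encoding improves on the quadratic worst case of the edge encoding by more than a logarithmic factor.

\section{Simulating Circuits in Batches}
\label{sec:upper}

The edges of a circuit describe linear maps.
Our main task is therefore to compute $I_N\otimes M$ for an arbitrary matrix $M$ while storing only a constant number of values per input entry.

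\subsection{Using Incidence Attention}

Let $A$ be an $n\times n$ incidence matrix with vectors $p_i$ and $q_j$.
If the label of position $i$ contains $p_i\otimes p_i$ and $q_i\otimes q_i$, then
\[-(p_i\otimes p_i)\cdot(q_j\otimes q_j)=-(p_i\cdot q_j)^2\]
is a bilinear score.
Unless row $i$ is zero, it is maximal exactly where $A_{ij}=1$.
As in \citet{es}, we turn the resulting average into a sum by multiplying it with the number of attended positions.
One head can thus multiply by $A$.
To combine such steps, we use a small programming language.

\begin{definition}
A \emph{program} starts with one \emph{register}, its input vector.
Each instruction creates a new register in one of four ways:
\begin{itemize}
\item as a constant vector over $R$,
\item by applying an integer polynomial entrywise to earlier registers of equal length,
\item by applying $\sign$ entrywise to an earlier register, or
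\item by multiplying an earlier register by an incidence matrix.
\end{itemize}
The last register is the output.
We speak of an \emph{$s$-program} if all matrices are $s$-incidence matrices.
The \emph{width} is the maximal length of a register.
The \emph{shape} is the list of instructions without the constant vectors, the matrices and the lengths.
Its \emph{depth} is the length of the longest chain of instructions in which each uses the result of the previous one.
\end{definition}

A program can multiply by a diagonal matrix using a constant vector and an entrywise product.

\begin{lemma}\label{lem:compile}
For every shape of depth $\ell\ge1$ and all $s,\kappa\in\N$, there is a transformer with $\ell$ layers that has the following property.
If $f\colon R^a\to R^{a'}$ is computed by an $s$-program of this shape and of width at most $\kappa n$, where $n\ge\max(2,a,a')$, then the transformer computes $f$ with $n$ vectors.
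\end{lemma}

\subsection{Using the Product Rule}

Let $M\in R^{b\times b}$ and $m=b^2$.
We introduce a variable $\xi_e$ for each $e\in[b]^2$ and let $\Xi=(\xi_{ij})$ be the matrix of these variables.
The monomials $\xi^z$ of degree $k$ are indexed by
\[Z_k=\Big\{z\in\N^{[b]^2}\;\Big|\;\sum_e z_e=k\Big\},\qquad |Z_k|=\binom{k+m-1}{m-1},\]
where $0\in\N$.
We identify a batch of vectors $x_z\in R^b$, one for each $z\in Z_k$, with the column of polynomials $F=\sum_z x_z\xi^z$.
Applying $M$ to every vector of the batch then means computing $MF$.

Let $\partial=\sum_e M_e\,\partial/\partial\xi_e$ be the derivative in direction $M$.
Since $\partial\Xi=M$, the product rule gives
\begin{equation}\label{eq:leibniz}
MF=\partial(\Xi F)-\Xi\,(\partial F).
\end{equation}

\begin{example}
Let $b=2$ and $F=(\xi_{21},0)^\top$.
Then $\Xi F=(\xi_{11}\xi_{21},\,\xi_{21}^2)^\top$ and $\partial F=(M_{21},0)^\top$, so the right side of \eqref{eq:leibniz} is
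\[\begin{pmatrix}M_{11}\xi_{21}+M_{21}\xi_{11}\\2M_{21}\xi_{21}\end{pmatrix}-\begin{pmatrix}M_{21}\xi_{11}\\M_{21}\xi_{21}\end{pmatrix}=\begin{pmatrix}M_{11}\\M_{21}\end{pmatrix}\xi_{21}.\]
Both terms leak the input stored at $\xi_{21}$ into the result stored at $\xi_{11}$, and the two leaks cancel.
\end{example}

We use \eqref{eq:leibniz} for $F$ of degree $m$.
The intermediate results are then at most twice as long as the input, because
\begin{equation}\label{eq:sizes}
|Z_{m-1}|\le|Z_m|\le4^m\quad\text{and}\quad|Z_{m+1}|=\frac{2m}{m+1}\,|Z_m|.
\end{equation}

Write $1_e$ for the unit vector at $e$.
Multiplication by $\Xi$ from degree $k$ to degree $k+1$ has the $0/1$ matrix $U_k$ given by
\[U_k[(z',i),(z,j)]=1\iff z'=z+1_{(i,j)}.\]
For the opposite direction, we define a $0/1$ matrix $S_k$ by
\[S_k[(z,i),(z',j)]=1\iff i=j\text{ and }z'=z+1_e\text{ for some }e.\]
In both cases $z\in Z_k$ and $z'\in Z_{k+1}$.
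The matrix of $\partial$ arises from $S_k$ by replacing each $1$ with the weight $M_ez'_e$.
Average attention cannot put weights on pairs of positions, but these weights are differences of weights on single positions.
With
\[\varphi(z)=\sum_e M_e\,\frac{z_e(z_e+1)}2\qquad\text{we get}\qquad\varphi(z')-\varphi(z'-1_e)=M_ez'_e.\]
Let $\Phi_k$ be the diagonal matrix with entry $\varphi(z)$ at $(z,i)\in Z_k\times[b]$.
Then $\partial$ maps degree $k+1$ to degree $k$ by the matrix $S_k\Phi_{k+1}-\Phi_kS_k$, and \eqref{eq:leibniz} becomes
\begin{equation}\label{eq:four}
I_{|Z_m|}\otimes M=S_m\Phi_{m+1}U_m-\Phi_mS_mU_m-U_{m-1}S_{m-1}\Phi_m+U_{m-1}\Phi_{m-1}S_{m-1}.
\end{equation}
Only the diagonal matrices depend on $M$.

The matrices $U_k$ and $S_k$ compare vectors with $m$ components.
We can do this in fixed dimension by reading $z'-z$ as the coefficient list of a polynomial $\delta(X)$.
It is a unit vector exactly if $\delta(X)^2=\delta(X^2)$, and this identity can be tested at one large integer.

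\begin{lemma}\label{lem:patterns}
For all $b$ and all $k\le m$, both $U_k$ and $S_k$ are $5$-incidence matrices.
\end{lemma}

\subsection{Using Kronecker Products}

So far a matrix with $b$ rows needs a batch of up to $4^{b^2}$ vectors.
If we take the Kronecker product of $t$ copies of \eqref{eq:four}, the number of rows becomes $b^t$, while the exponent of the batch size is only multiplied by $t$.
By Lemma~\ref{lem:closure}, the Kronecker products of our patterns are incidence matrices again, so no further layers are needed.

\begin{lemma}\label{lem:kronecker}
Let $b,t\ge1$, $B=b^t$ and $N_0=|Z_m|^t\le4^{tb^2}$.
For any $M_1,\dots,M_J\in R^{B\times B}$, the block diagonal matrix with blocks $I_{N_0}\otimes M_1,\dots,I_{N_0}\otimes M_J$ can be written as
\[\sum_{h=1}^{4^t}P_hP'_h\,\Delta_h\,Q_hQ'_h,\]
where $\Delta_h$ is diagonal and $P_h,P'_h,Q_h,Q'_h$ are $(5t+2)$-incidence matrices.
All factors have at most $2^tJN_0B$ rows and columns.
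\end{lemma}

A matrix that is still too large for the given batch is cut into blocks.
For $c,g\ge1$ and $N\ge2$ we set
\[n_c(g,N)=gN\left\lceil\frac{g}{(\log N)^c}\right\rceil.\]

\begin{lemma}\label{lem:matrix}
For each integer $c\ge1$ there are a shape and $s,\kappa\in\N$ such that for all $N\ge2$ and $M\in R^{g\times g}$, some $s$-program of this shape and of width at most $\kappa\,n_c(g,N)$ computes $I_N\otimes M$.
The depth of the shape does not depend on $c$.
\end{lemma}

\subsection{Simulating Circuits}

We now alternate between linear maps and entrywise operations.

\begin{definition}
A map $f\colon R^a\to R^{a'}$ is \emph{$(g,K)$-iterative} if $a,a'\le g$ and there are $w\in R^g$ and $M_0,\dots,M_5\in R^{g\times g}$ with the following property.
If we pad $x\in R^a$ with zeros to length $g$ and set
\[y^0=M_0x+w,\qquad y^{k+1}=y^0+M_1y^k+(M_2y^k)\odot(M_3y^k)+\sign(M_4y^k),\]
then $f(x)$ consists of the first $a'$ entries of $M_5y^K$.
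\end{definition}

\begin{lemma}\label{lem:iterative}
For all integers $K,c\ge1$ there is a transformer $T$ with $O(K)$ layers such that $\len_T(f^N)\le n_c(g,N)$ for all $g$, all $(g,K)$-iterative maps $f$ and all $N\ge2$.
\end{lemma}

For a circuit, $y^k$ has one entry per gate and the matrices list the predecessors of the gates.
This gives our main theorem.

\begin{theorem}\label{thm:main}
For all integers $K,c\ge1$ there is a transformer $T$ with $O(K)$ layers such that every circuit $C$ of depth at most $K$ with $g$ gates satisfies
\[\len_T(f_C^N)\le gN\left\lceil\frac{g}{(\log N)^c}\right\rceil\quad\text{for all }N\ge2.\]
In particular, $gN$ vectors suffice if $N\ge2^{g^{1/c}}$.
Apart from the constants of $C$, the labels in this simulation are integers with $O(\log(gN))$ bits.
\end{theorem}

The dimension and the number of heads depend on $K$ and $c$, but the bound on the number of layers depends only on $K$.
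If we use a matrix decomposition of \citet{lupanov} in place of Lemma~\ref{lem:matrix}, the same iteration shows that Theorem~\ref{thm:single-lower} is tight.

\begin{theorem}\label{thm:single-upper}
For each $K$ there is a transformer $T$ such that $\len_T(f_C)\in O(g^2/\log g)$ for all circuits $C$ of depth at most $K$ with $g\ge2$ gates.
\end{theorem}

\subsection{Simulating Polynomial Maps}

The matrices of an iterative map can have arbitrary entries.
One of them can therefore replace any network of additions and scalar multiplications, however large or deep it is.
Only the nonscalar multiplications need entries in $y^k$.
If the degree is bounded, homogenization in the manner of \citet{strassen} arranges them in a bounded number of rounds.
The resulting bound matches Theorem~\ref{thm:mult-lower}.

\begin{theorem}\label{thm:amortized}
For each $D\ge1$ there is a transformer $T_D$ such that every polynomial map $f\colon R^a\to R^{a'}$ of degree at most $D$ satisfies
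\[\limsup_{N\to\infty}\frac{\len_{T_D}(f^N)}N\le a+a'+D^2\,\overline\mu(f).\]
Conversely, every transformer $T$ and every polynomial map $f\colon R^a\to R^{a'}$ satisfy
\[\liminf_{N\to\infty}\frac{\len_T(f^N)}N\ge\frac{a+a'+\overline\mu(f)}{\kappa_T+2}.\]
\end{theorem}

So the amortized length for $T_D$ is $\Theta(a+a'+\overline\mu(f))$, with constants that depend only on $D$.
On maps of degree at most $D$, a transformer with more layers or heads can improve on it by at most a constant factor.

\subsection{Simulating Prefix Sums}
\label{sec:prefix}

Let $\sigma_n(x)=(x_1,\,x_1+x_2,\,\dots,\,x_1+\dots+x_n)$.
We cut $x$ into blocks of length about $\frac12\log n$.
The prefix sums inside the blocks form a batch to which Lemma~\ref{lem:matrix} applies.
The block totals are few enough that we can spend $\log n$ vectors on each of them.

\begin{theorem}\label{thm:prefix}
There is a transformer that computes $\sigma_n$ with $n$ vectors for every $n\ge2$.
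The labels form a positional embedding whose entries are integers with $O(\log n)$ bits.
\end{theorem}

With $1/i$ in the label of position $i$, we obtain the output of a causally masked head with uniform scores.
In fixed dimension we also obtain causal linear attention $\sum_{j\le i}(q_i\cdot k_j)v_j$, by taking prefix sums of the entries of $k_j\otimes v_j$.

The corresponding statement for circuits is false.
This is the connectivity argument of \citet{cfl}, which we adapt to $\sign$ gates.

\begin{lemma}\label{lem:edges}
Any family of circuits of constant depth for $(\sigma_n)_{n\ge2}$ has $\omega(n)$ edges.
\end{lemma}

Hence the edge encoding does not give Theorem~\ref{thm:prefix} for any choice of circuits, even if we allow $O(n)$ vectors.
The same is true for Lemma~\ref{lem:matrix}.
All other matrices in the proof of Theorem~\ref{thm:prefix} are equality matrices of size $O(n)$, and these have constant-depth circuits with $O(n)$ edges.
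If $I_N\otimes M$ had constant-depth circuits with $O(gN)$ edges whenever $g\le\log N$, that proof would contradict Lemma~\ref{lem:edges}.

\section{Conclusion}

We showed that the number of vectors an average attention transformer needs for a circuit depends on how often the circuit is used.
In the worst case it is $\Theta(g^2/\log g)$ for one input, but it is at most $g$ per input for a large batch.
For polynomial maps of bounded degree, the amortized length agrees up to a constant factor with a classical algebraic measure in which linear operations cost nothing.

The construction relies on exact ties and exact cancellation, and it needs large batches.
We do not know whether $O(g)$ vectors per input can be reached with a batch size polynomial in $g$.
We also removed the causal mask only from uniform and linear attention.
Whether it can be removed from average attention with arbitrary scores, without padding, remains open.

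\section*{Impact Statement}

This work concerns an idealized mathematical model, and we do not expect it to have direct societal consequences.

\appendix
\section*{Appendix}

\subsection*{Proofs of Section~\ref{sec:lower}}

A transformer or circuit over $R$ can be run on real inputs using the same formulas.
We do so in the proofs of all lower bounds.

\begin{proof}[Proof of Theorem~\ref{thm:mult-lower}]
Let $\kappa_T$ be $1$ plus the sum of $\mu(f^{\mathrm{act}})$ over all layers of $T$.
Assume that $T$ computes $f\colon R^a\to R^{a'}$ with $n$ vectors, and fix the labels.

We go through the layers and maintain a nonempty open set $\Omega\subseteq\Real^a$ on which all components of all current vectors agree with polynomials in $R[x_1,\dots,x_a]$.
Initially $\Omega=\Real^a$.
In the next layer, the finitely many differences of two scores agree with polynomials on $\Omega$.
We pick a point of $\Omega$ at which none of the nonzero ones vanishes, and shrink $\Omega$ to a neighbourhood on which their signs are constant.
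Now each head attends from each position to a fixed set of positions.
Its results are therefore fixed $\Q$-linear combinations of the current polynomials.
The polynomials for the next sequence can be obtained from these with at most $n\,\mu(f^{\mathrm{act}})$ nonscalar multiplications.

In the end we have a polynomial map of nonscalar complexity at most $\kappa_Tn$ that agrees with $f$ on $\Omega\cap\Q^a$.
This set is dense in $\Omega$, so the two polynomial maps are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single-lower}]
We use the following consequence of a theorem of \citet{warren}; see \citet{gj}.
If $r\ge v\ge1$, then $r$ real polynomials of degree at most $D\ge1$ in $v$ variables attain at most $(8eDr/v)^v$ sign vectors in $\{-1,0,1\}^r$.
For $r<v$ we add zero polynomials.
All implicit constants below depend only on $T$.

Fix $n\ge b$ and treat the $O(n)$ entries of the labels as real variables.
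We run $T$ on each of the $b$ unit vectors of $R^b$.
We claim that after each layer, the space of labels can be divided into $n^{O(n)}$ parts, on each of which all components in all $b$ runs are polynomials of degree $O(1)$ in the labels.
This is clear before the first layer.
On one part, the next layer compares $O(bn^3)$ pairs of scores, and their differences are polynomials of degree $O(1)$.
Their sign vectors divide the part into $n^{O(n)}$ smaller ones.
On each of these the attended positions are fixed, so the new components are again polynomials of degree $O(1)$.
As the number of layers is constant, the claim follows.

If some labels make $T$ compute a matrix $M\in\{0,1\}^{b\times b}$, then $M$ is determined by comparing the $b^2$ outputs of the runs with $\frac12$.
One more application of the sign bound shows that $T$ computes at most $n^{O(n)}$ such matrices with $n$ vectors.
Summing over the lengths gives the same bound for at most $n$ vectors.

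There are $2^{b^2-b}$ matrices in $\{0,1\}^{b\times b}$ with ones on the diagonal.
Each is computed by a circuit of depth $2$ with $b$ input, $b$ addition and $b$ output gates.
If all of them satisfy $\len_T\le n$, then $b^2-b\in O(n\log n)$, which proves the theorem.
\end{proof}

\subsection*{Proofs of Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:compile}]
We extend all registers to length $\kappa n$ by padding the input and the constants with zeros and the matrices with zero rows and columns.
The new entries never affect the old ones.
By Lemma~\ref{lem:closure}, the matrices are now $(s+2)$-incidence matrices.

We cut each register into $\kappa$ pieces of length $n$ and reserve one component for each piece.
Position $i$ stores the $i$-th entry of the piece there.
The first piece of the input is the first component, and its other pieces are zero.
Constant registers are stored in the labels.
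Every other instruction is executed in layer $k$, where $k$ is the length of the longest chain that ends with it.
The activation functions copy all components they do not write to.

\begin{itemize}
\item An entrywise polynomial is evaluated by the activation function.
\item A matrix is cut into $\kappa^2$ blocks of size $n\times n$, with one head for each block.
Let $A$ be a block with vectors $p_i,q_j\in\Z^{s+2}$, and let $y$ be the piece it acts on.
The label of position $i$ contains $p_i\otimes p_i$, $q_i\otimes q_i$ and the row sum $r_i=\sum_jA_{ij}$.
The head has score $-(p_i\cdot q_j)^2$.
If $r_i>0$, it attends exactly to the $j$ with $A_{ij}=1$, so $r_i$ times the average of $y$ is $(Ay)_i$.
If $r_i=0$, both quantities are $0$.
The activation function forms these products and adds them up along each row of blocks.
\item For $\sign$ we use a variant of the construction of \citet{es}.
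The labels contain $\eta_1=1$ and $\eta_j=0$ for $j>1$.
For a piece $y$, we take two heads with scores $y_i\eta_j$ and $-y_i\eta_j$.
As $n\ge2$, their averages of $\eta$ are $(1,0)$ if $y_i>0$, $(0,1)$ if $y_i<0$ and $(\frac1n,\frac1n)$ if $y_i=0$.
The difference of the two is $\sign(y_i)$.
\end{itemize}
The last layer also writes the first piece of the output register to the first component.
The dimension, the heads and the activation functions depend only on the shape, $s$ and $\kappa$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:patterns}]
We number the pairs by $\nu(i,j)=b(i-1)+j\in[m]$ and set
\[h_z(X)=\sum_ez_eX^{\nu(e)}\quad\text{and}\quad\beta=(2m+2)^2.\]
By the norm of a polynomial we mean the sum of the absolute values of its coefficients.
A nonzero integer polynomial of norm less than $\beta$ does not vanish at $\beta$, since $\beta$ would have to divide its lowest nonzero coefficient.

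Let $z\in Z_k$, $z'\in Z_{k+1}$ and $\delta=h_{z'}-h_z$.
Then $\delta$ has norm at most $2m+1$, and $\delta\ne0$ because $\delta(1)=1$.
We have $z'=z+1_e$ exactly if $\delta=X^{\nu(e)}$.

The polynomial $\delta-X^{\nu(i,j)}$ has norm at most $2m+2<\beta$.
So $z'=z+1_{(i,j)}$ holds exactly if
\[\delta(\beta)-\beta^{\nu(i,j)}=\big(h_{z'}(\beta),\,1,\,\beta^{b(i-1)}\big)\cdot\big(1,\,-h_z(\beta),\,-\beta^j\big)\]
is zero.
The first vector depends only on $(z',i)$ and the second only on $(z,j)$.
Hence $U_k$ is a $3$-incidence matrix, and thus also a $5$-incidence matrix.

Next we show that $\delta$ is a power of $X$ exactly if $\delta(X)^2=\delta(X^2)$.
Powers of $X$ satisfy this identity.
Conversely, assume that it holds and let $\alpha X^u$ be the leading term of $\delta$.
Then $\alpha^2=\alpha$, so $\alpha=1$.
Suppose there is another nonzero term, and let $\alpha'X^v$ be the highest one with $v<u$.
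The coefficient of $X^{u+v}$ in $\delta(X)^2$ is $2\alpha'\ne0$.
In $\delta(X^2)$ it is $0$, because $2v<u+v<2u$.
This is a contradiction.

The norm of $\delta(X)^2-\delta(X^2)$ is at most $(2m+1)^2+(2m+1)<\beta$.
So $z'-z$ is a unit vector exactly if
\[\delta(\beta)^2-\delta(\beta^2)=\big(h_z(\beta)^2+h_z(\beta^2),\,h_z(\beta),\,1\big)\cdot\big(1,\,-2h_{z'}(\beta),\,h_{z'}(\beta)^2-h_{z'}(\beta^2)\big)\]
is zero.
Hence $S_k$ is the Kronecker product of a $3$-incidence matrix and $I_b$, and Lemma~\ref{lem:closure} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kronecker}]
By inserting identity matrices and moving signs into the diagonal factor, we write each of the four terms of \eqref{eq:four} as $PP'\Delta QQ'$.
By Lemma~\ref{lem:patterns}, the factors $P,P',Q,Q'$ are $5$-incidence matrices, and they do not depend on $M$.
By \eqref{eq:sizes}, all factors have at most $2|Z_m|b$ rows and columns.

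First let $J=1$ and $M_1=E_1\otimes\dots\otimes E_t$ with $E_1,\dots,E_t\in R^{b\times b}$.
We take the Kronecker product of the identities \eqref{eq:four} for $E_1,\dots,E_t$.
After identifying $(Z_m\times[b])^t$ with $Z_m^t\times[b]^t$, the left side is $I_{N_0}\otimes M_1$.
By the rule $(AA')\otimes(GG')=(A\otimes G)(A'\otimes G')$, the right side expands into $4^t$ terms $P_hP'_h\Delta_hQ_hQ'_h$.
Each $\Delta_h$ is diagonal.
By Lemma~\ref{lem:closure}, the other factors are $5t$-incidence matrices.
They have at most $2^tN_0B$ rows and columns and do not depend on $E_1,\dots,E_t$.

An arbitrary $M_1\in R^{B\times B}$ is a sum of $B^2$ such Kronecker products, one for each entry.
Since their decompositions differ only in the diagonal factors, we obtain one for $M_1$ by adding up the diagonal factors with the same $h$.

For general $J$, we replace each incidence matrix $P$ with $I_J\otimes P$, which is a $(5t+2)$-incidence matrix.
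For $\Delta_h$ we take the direct sum of the $h$-th diagonal factors for $M_1,\dots,M_J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:matrix}]
Let
\[t=3c,\qquad\gamma=\min\big(g,(\log N)^c\big)\ge1,\qquad b=\lceil\gamma^{1/t}\rceil,\]
and let $B$ and $N_0$ be as in Lemma~\ref{lem:kronecker}.
Then $\gamma\le B\le2^t\gamma$ and $b\le2(\log N)^{1/3}$.
Therefore
\[N_0\le2^{8t(\log N)^{2/3}}\le\kappa_0N\]
for a constant $\kappa_0$ that depends only on $c$.
Let $N'\le(\kappa_0+1)N$ be the least multiple of $N_0$ that is at least $N$, and let $r=\lceil g/B\rceil$.

We pad $M$ with zeros to size $rB\times rB$ and cut it into $r^2$ blocks $M_{uv}$ of size $B\times B$.
Likewise we pad the batch to $N'$ vectors with $r$ segments of length $B$ each.
The program has three steps.
\begin{enumerate}
\item An equality matrix inserts the zeros and makes, for each $(u,v)\in[r]^2$, a copy of the $v$-th segments of all $N'$ vectors.
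\item The copies for $(u,v)$ are multiplied by $M_{uv}$.
This is the matrix of Lemma~\ref{lem:kronecker} with $J=r^2N'/N_0$, where each $M_{uv}$ is listed $N'/N_0$ times.
We compute its $4^t$ terms in parallel and add them with one entrywise instruction.
\item An equality matrix sums the results over $v$ and discards the padding.
\end{enumerate}
This computes $I_N\otimes M$ with $s=5t+2$.
The shape depends only on $t$, and its depth is an absolute constant.
The width is at most $2^tr^2N'B$.
Finally, $rB\le g+B\le(1+2^t)g$ and $r\le\lceil g/\gamma\rceil=\lceil g/(\log N)^c\rceil$.
So the width is at most $2^t(1+2^t)(\kappa_0+1)\,n_c(g,N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iterative}]
We run the iteration on all $N$ inputs at once, in registers of length $gN$.
One equality matrix pads the inputs and another one selects the outputs.
The $N$ copies of $w$ form a constant register.
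Each $I_N\otimes M_i$ is computed with Lemma~\ref{lem:matrix}, and the remaining operations are entrywise.
This gives an $s$-program of width at most $\kappa\,n_c(g,N)$ and depth $O(K)$, where $s$, $\kappa$ and the shape depend only on $K$ and $c$.
As $n_c(g,N)\ge gN\ge\max(2,aN,a'N)$, we can apply Lemma~\ref{lem:compile} with $n=n_c(g,N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show that $f_C$ is $(g,K)$-iterative with $0/1$ matrices.
The entries of $y^k$ are indexed by the gates.
The matrix $M_0$ moves the inputs to the input gates, $w$ holds the values of the constant gates, and $M_5$ selects the output gates.
For an addition or output gate, its row of $M_1$ marks its predecessors.
For a multiplication gate, its rows of $M_2$ and $M_3$ mark its first and second predecessor.
For a $\sign$ gate, its row of $M_4$ marks its predecessor.
All other entries are zero.
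By induction on $k$, the vector $y^k$ has the correct value at every gate at which no path of length greater than $k$ ends.
So $y^K$ is correct everywhere, and Lemma~\ref{lem:iterative} gives the bound on the length.

It remains to bound the labels for fixed $K$ and $c$.
In Lemma~\ref{lem:matrix} we have $m\le4(\log N)^{2/3}$, so the integers in the proof of Lemma~\ref{lem:patterns} have $O(m\log(2m))\subseteq O(\log N)$ bits.
The integers $\pi_u,\rho_v$ of an equality matrix can be chosen no larger than its number of rows and columns together, which is polynomial in $gN$.
Lemma~\ref{lem:closure} is applied a constant number of times for each matrix, and each time the number of bits grows by at most a constant factor.
For a $0/1$ matrix, each entry of $\Delta_h$ is a sum of at most $B^2$ products of $t$ integers of absolute value $O(m^2)$.
Besides $w$, $0$ and $1$, the labels in Lemma~\ref{lem:compile} contain only these entries, row sums and products of two entries of incidence vectors.
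All of these are integers with $O(\log(gN))$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single-upper}]
By \citet{lupanov}, the edges of a bipartite graph with $g$ nodes on each side can be partitioned into complete bipartite graphs with $O(g^2/\log g)$ nodes in total.
So every matrix in $\{0,1\}^{g\times g}$ is a product of two $0/1$ matrices with $O(g^2/\log g)$ rows, columns and ones.
Each of the two is in turn a product of two equality matrices.
The first copies the appropriate input entry for every $1$, and the second adds up the copies that belong to the same row.
We use this for $M_0,\dots,M_5$ in the iteration for $f_C$.
The result is a $2$-program of width $O(g^2/\log g)$ whose shape depends only on $K$, and Lemma~\ref{lem:compile} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amortized}]
We have $\len_T(f^N)\ge aN$ and $\len_T(f^N)\ge a'N$ by definition, and $\kappa_T\len_T(f^N)\ge\mu(f^N)$ by Theorem~\ref{thm:mult-lower}.
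Adding the three inequalities gives the lower bound.

For the upper bound, we first show that every polynomial map $f\colon R^a\to R^{a'}$ of degree at most $D$ is $(g,D)$-iterative with
\[g=1+a+a'+D^2\mu(f).\]
Let $u_1v_1,\dots,u_Lv_L$ be products for $f$ with $L=\mu(f)$, and write $h^{(j)}$ for the homogeneous part of degree $j$ of a polynomial $h$.
For $k\in[L]$ and $i,j\ge1$ with $i+j\le D$, we call $u_k^{(i)}v_k^{(j)}$ a term of level $i+j$.
There are at most $D^2L$ terms.
Let $W_j$ be the $R$-linear span of $1$, the variables and the terms of level at most $j$.

We claim that $h^{(j)}\in W_j$ for all $j\le D$ and all linear combinations $h$ of $1$, the variables and $u_1v_1,\dots,u_kv_k$.
This is clear for $k=0$ or $j=0$.
For $j\ge1$, the induction step on $k$ follows from
\[(u_kv_k)^{(j)}=u_k^{(0)}v_k^{(j)}+v_k^{(0)}u_k^{(j)}+\sum_{i=1}^{j-1}u_k^{(i)}v_k^{(j-i)},\]
since $u_k^{(0)},v_k^{(0)}\in R$.
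So every term of level $j$ is a product of two elements of $W_{j-1}$, and all components of $f$ lie in $W_D$.

We use one entry of the iterated vector for $1$, one for each variable and one for each term.
The remaining entries stay zero.
Let $y^0$ hold $1$ and the variables, with zeros elsewhere, and let $M_1=M_4=0$.
The rows of $M_2$ and $M_3$ for a term express its two factors through $1$, the variables and terms of lower level.
Their other rows are zero.
By induction on $k$, all terms of level at most $k+1$ are correct in $y^k$.
Thus a suitable $M_5$ yields $f$ from $y^D$.

Now let $T_D$ be the transformer of Lemma~\ref{lem:iterative} for $K=D$ and $c=1$, and fix an integer $r\ge1$.
The map $f^r$ has degree at most $D$, so it is $(g_r,D)$-iterative with $g_r=1+(a+a')r+D^2\mu(f^r)$.
Labels for a batch also work for every smaller batch, because missing inputs are zero and further outputs are ignored.
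For all $N\ge r2^{g_r}$ we therefore get
\[\len_{T_D}(f^N)\le\len_{T_D}\big((f^r)^{\lceil N/r\rceil}\big)\le g_r\lceil N/r\rceil.\]
Hence the limit superior is at most $g_r/r$, which tends to $a+a'+D^2\overline\mu(f)$ as $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prefix}]
Let $g=\max(1,\lfloor\frac12\log n\rfloor)$ and $N=\lceil n/g\rceil$.
Then $N\ge\max(2,\sqrt n)$, so $g\le\log N$ and $n_1(g,N)=gN\le2n$.
Also $N\lceil\log N\rceil\in O(n)$.
We pad $x$ with zeros and cut it into blocks $0,\dots,N-1$ of length $g$.
By Lemma~\ref{lem:matrix} with $c=1$, a program of fixed shape and width $O(n)$ applies $\sigma_g$ to every block.

An equality matrix computes the total $\tau_v$ of each block $v$.
We need $\sum_{v<u}\tau_v$ for each block $u$.
For $0\le j<\lceil\log N\rceil$, consider the condition
\begin{equation}\label{eq:dyadic}
\lfloor u/2^j\rfloor\text{ is odd and }\lfloor v/2^j\rfloor+1=\lfloor u/2^j\rfloor.
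\end{equation}
It says that $j$ is the highest bit in which $u$ and $v$ differ and that $u$ has a $1$ there.
So it holds for exactly one $j$ if $v<u$, and for no $j$ otherwise.

We copy $\tau_v$ to the entries $(v,j)$ for all $j$.
Then we apply the matrix that has a $1$ in row $(u,j)$ and column $(v,j')$ exactly if $j=j'$ and \eqref{eq:dyadic} holds.
This is an equality matrix.
It compares a code for $(j,\lfloor u/2^j\rfloor)$ with a code for $(j',\lfloor v/2^{j'}\rfloor+1)$, where rows with even $\lfloor u/2^j\rfloor$ get an unused code.
Summing over $j$ gives $\sum_{v<u}\tau_v$.
We copy this value to all entries of block $u$, add it to the prefix sums inside the block and discard the padding.

The whole program has fixed shape and width $O(n)$, and it is an $s$-program for a fixed $s$.
Lemma~\ref{lem:compile} gives the transformer.
The matrix of $\sigma_g$ is a $0/1$ matrix, so the labels are bounded as in the proof of Theorem~\ref{thm:main}.
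They depend only on the position and on $n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edges}]
A directed acyclic graph with $n$ numbered inputs and outputs is a \emph{weak superconcentrator} if for all $k$ and all $i_1<j_1<\dots<i_k<j_k$, there are $k$ node-disjoint paths from the set of inputs $\{i_1,\dots,i_k\}$ to the set of outputs $\{j_1,\dots,j_k\}$.
For each fixed depth, such graphs have $\omega(n)$ edges \citep{ddpw,cfl}.
We show that every circuit for $\sigma_n$ is one.

As in the proof of Theorem~\ref{thm:mult-lower}, there is a nonempty open set on which all $\sign$ gates are constant, all gates agree with polynomials and the outputs agree with $\sigma_n$.
Fix a point in this set.
We give each edge the partial derivative of its target with respect to its source at this point as a weight, using $0$ for edges into $\sign$ gates.
By the chain rule, entry $(j,i)$ of the Jacobian is the sum of the weight products over all paths from input $i$ to output $j$.
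This entry is $1$ if $i\le j$ and $0$ otherwise.
The submatrix with rows $j_1,\dots,j_k$ and columns $i_1,\dots,i_k$ is therefore triangular with determinant $1$.
By the lemma of \citet{lindstrom}, this determinant is a signed sum of weights of systems of $k$ node-disjoint paths between the chosen inputs and outputs.
So at least one such system exists.
\end{proof}

\end{document}
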